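# QUASI RELATIVE PARETO MINIMIZERS WITHOUT LIMITING MONOTONICITY: EXISTENCE AND SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bao and Mordukhovich proved that an epiclosed mapping between Asplund spaces has an intrinsic relative minimizer if it is quasibounded from below and satisfies the limiting monotonicity and refined Palais-Smale conditions. Their ordering cone is closed, convex, not a subspace, and has nonempty intrinsic relative interior. In this paper we delete limiting monotonicity and prove more: quasi relative minimizers exist whenever the quasi relative interior of the cone is nonempty. If the Palais-Smale condition is imposed along convergent values in the epigraph, the lower bound can also be replaced by a condition that is necessary and sufficient for existence. We show that the quasi relative interior cannot be enlarged in this criterion. For Pareto minimizers, under a lower bound by a strictly positive functional, limiting monotonicity is needed only along sequences that descend through vanishing chains of faces of the cone. For pointed cones it can be replaced by the domination property when the critical set is countable, but not in general.

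**Keywords:** Multiobjective optimization, variational analysis, quasi relative minimizers, existence theorems, Palais-Smale condition, limiting monotonicity, faces of convex cones

**Mathematics Subject Classification (2020):** 90C29, 49J52, 49J53

## 1 Introduction

The subject of this paper is the *solvability* of multiobjective problems with set-valued objectives. Let $F\colon X\rightrightarrows Z$ be a mapping between real Banach spaces with $\operatorname{dom}F\ne\emptyset$, and let a closed convex cone $\{0\}\neq\Theta\subset Z$ order $Z$ by
$$z_1\le z_2\iff z_2-z_1\in\Theta .$$
A pair $(\bar x,\bar z)\in\operatorname{gph}F$ is a *Pareto minimizer* if $(\bar z-\Theta)\cap F(X)=\{\bar z\}$. Bao and Mordukhovich [2] studied the relaxed requirement
$$(\bar z-\widetilde\Theta)\cap F(X)=\emptyset,\qquad \widetilde\Theta\ne\emptyset, \tag{1.1}$$
where $\widetilde\Theta$ is one of the sets
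$$\operatorname{int}\Theta\subset\operatorname{ri}\Theta\subset\operatorname{iri}\Theta\subset\operatorname{qri}\Theta. \tag{1.2}$$
Here $\operatorname{ri}\Theta$ is the interior in the closed affine hull. A point $q\in\Theta$ belongs to $\operatorname{iri}\Theta$ if $\operatorname{cone}(\Theta-q)$ is a subspace, and to $\operatorname{qri}\Theta$ if the closure of this cone is a subspace [4, 5]. The corresponding solutions are called *weak*, *primary relative*, *intrinsic relative*, and *quasi relative minimizers*. The last notion is the strongest. It is also the only one of the four that is available for the natural cones of $c_0$, $\ell^p$, and $L^p[0,1]$ with $1\le p<\infty$.

The main existence result of [2], Theorem 4.3 there, concerns epiclosed mappings between Asplund spaces and cones that are not subspaces. It gives an intrinsic relative minimizer, provided that $\operatorname{iri}\Theta\ne\emptyset$, under three assumptions: *quasiboundedness from below*, *limiting monotonicity*, and the *refined subdifferential Palais-Smale condition*. See [1] for its predecessor and [14, Chapter 9] for an exposition. Quasi relative minimizers are not covered by that theorem. The later Palais-Smale theorems of [10, 11] and the recent results of [9] give Pareto solutions for single-valued objectives in finite dimensions.

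Our main goal is to prove the existence of *quasi relative minimizers with no monotonicity or domination assumption*. For epiclosed mappings between Asplund spaces and cones with $\operatorname{qri}\Theta\neq\emptyset$, we obtain the following.

- The remaining assumptions of [2, Theorem 4.3], with limiting monotonicity deleted, yield quasi relative minimizers. These satisfy the exact Fermat rule, and their values approximately dominate every value of $F$ (Corollary 4.5).
- If the Palais-Smale condition holds along all convergent values in the epigraph, a quasi relative minimizer exists *if and only if* $F(X)-\Theta\not\subset F(X)+\Theta$. No lower bound is assumed (Theorem 4.4(iii)).
- Suppose that one positive functional $p$, not identically zero on $\Theta$, is bounded from below on $F(X)$. Then existence requires the Palais-Smale condition only for convergent, almost $p$-optimal values and for multipliers that converge in norm within an arbitrarily small neighborhood of $p$ (Theorem 4.4(ii)).

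The proof in [2] builds a decreasing sequence of values and uses limiting monotonicity to bound it from below. We start instead from a Fréchet normal to the closure of $F(X)+\Theta$. Since this set is stable under addition of $\Theta$, the normal certifies *global* minimality. The Palais-Smale condition is then used only to show that the point belongs to $F(X)+\Theta$.

Section 2 collects the tools we need, and Section 3 derives the underlying variational principles. Section 4 contains the main theorem and examples of its sharpness. Section 5 examines how much of limiting monotonicity is needed for Pareto minimizers.

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of a space and its dual. Products carry the sum norm unless another norm is specified. We put
$$\Theta^+:=\{z^*\in Z^*\mid \langle z^*,\theta\rangle\ge0\text{ for all }\theta\in\Theta\},\qquad \Theta^\perp:=\Theta^+\cap(-\Theta^+).$$

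## 2 Basic Tools of Variational Analysis

The *Fréchet normal cone* to a subset $\Omega$ of a Banach space $W$ at $\bar w\in\Omega$ is
$$\widehat N(\bar w;\Omega):=\Big\{w^*\in W^*\ \Big|\ \limsup_{w\to\bar w,\ w\in\Omega}\frac{\langle w^*,w-\bar w\rangle}{\|w-\bar w\|}\le0\Big\}.$$
With $F$ we associate its epigraph, its level sets, and its closed upper image:
$$\operatorname{epi}F:=\{(x,z)\mid z\in F(x)+\Theta\},\quad \mathcal L(z):=\{x\mid (x,z)\in\operatorname{epi}F\},\quad E:=\operatorname{cl}\big(F(X)+\Theta\big).$$
The *Fréchet subdifferential* [1, 2] of $F$ at $(x,z)\in\operatorname{epi}F$ is
$$\widehat\partial F(x,z):=\{x^*\mid (x^*,-z^*)\in\widehat N((x,z);\operatorname{epi}F)\text{ for some }z^*\in\Theta^+,\ \|z^*\|=1\}.$$
Let $\operatorname{Min}A$ denote the set of Pareto minimal points of $A\subset Z$. Following [2], we say that $F$:

- is *epiclosed* if $\operatorname{epi}F$ is closed;
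- is *quasibounded from below* if $F(X)\subset M+\Theta$ for a bounded set $M$ (the same term is used for subsets of $Z$);
- has the *domination property* if $F(x)\subset\operatorname{Min}F(x)+\Theta$ for all $x$;
- satisfies the *limiting monotonicity condition* if, whenever $(x_k,z_k)\in\operatorname{gph}F$, $x_k\to\bar x\in\operatorname{dom}F$, and $z_{k+1}\le z_k$, some $\bar z\in\operatorname{Min}F(\bar x)$ satisfies $\bar z\le z_k$ for all $k$;
- satisfies the *refined subdifferential Palais-Smale condition* if $\{x_k\}$ has a convergent subsequence whenever $z_k\in F(x_k)$, $x_k^*\in\widehat\partial F(x_k,z_k)$, $\|x_k^*\|\to0$, and $\{z_k\}$ is quasibounded from below.

For $q\in\Theta$, the positive dual cone of $\operatorname{cone}(\Theta-q)$ is $\{z^*\in\Theta^+\mid\langle z^*,q\rangle=0\}$. This gives the dual description from [5]:
$$q\in\operatorname{qri}\Theta\iff\langle z^*,q\rangle>0\ \text{ for all }z^*\in\Theta^+\setminus\Theta^\perp. \tag{2.1}$$
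In particular, $\operatorname{qri}\Theta+\Theta\subset\operatorname{qri}\Theta$.

A Banach space is *Asplund* if its separable subspaces have separable duals. This property is preserved by finite products and equivalent renormings. We use two known results.

**The Ekeland Principle** [7]. *Let $\varphi$ be a real-valued lower semicontinuous function bounded from below on a complete metric space $(M,d)$. For any $w_0\in M$ and any slope $\varepsilon>0$, there is $\bar w\in M$ that minimizes $\varphi+\varepsilon d(\cdot,\bar w)$ over $M$ and satisfies $\varphi(\bar w)+\varepsilon d(\bar w,w_0)\le\varphi(w_0)$.*

**The Fuzzy Rule** (a special case of Fabian's sum rule [8]; see [13, Theorem 2.33]). *Let $\Omega$ be a closed subset of an Asplund space $W$, and let a convex continuous function $\varphi\colon W\to\mathbb R$ attain a local minimum over $\Omega$ at $\bar w$. For any $\eta>0$ there are $w\in\Omega\cap(\bar w+\eta\mathbb B)$, $w'\in\bar w+\eta\mathbb B$, and $w^*\in\widehat N(w;\Omega)$ such that $-w^*\in\partial\varphi(w')+\eta\mathbb B^*$, where $\partial$ is the convex subdifferential.*

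## 3 Variational Principles for Upper Images

In this section we produce normals to $E$ and lift them to almost critical points of $F$. The first lemma explains why such normals carry global information.

**Lemma 3.1 (normals to upper sets).** *Let $C$ be a convex cone in a Banach space, let $A+C\subset A$, and let $w\in A$ and $-w^*\in\widehat N(w;A)$. Then $w^*$ is nonnegative on $C$. Moreover, every $v\in A\cap(w-C)$ satisfies*
$$\langle w^*,w-v\rangle=0\quad\text{and}\quad -w^*\in\widehat N(v;A).$$

**Proof.** For $c\in C$ and $t>0$ we have $w+tc\in A$, and hence $\langle w^*,c\rangle\ge0$. Now put $c:=w-v$. For $t\in(0,1)$ we have $w-tc=v+(1-t)c\in A$, and hence $\langle w^*,c\rangle\le0$. Finally, $w\in A+c\subset A$ implies that $\widehat N(w;A)\subset\widehat N(w;A+c)=\widehat N(v;A)$. △

We apply this lemma to $A=E$ with $C=\Theta$, and to $A=\operatorname{epi}F$ with $C=\{0\}\times\Theta$.

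The next statement consists of versions of Zagrodny's approximate mean value theorem [15] and of the nonconvex Bishop-Phelps theorem [13, Chapter 2]. We prove them in the form needed below.

**Lemma 3.2 (existence of Fréchet normals).** *Let $A$ be a nonempty closed subset of an Asplund space $Z$, and let $\varepsilon>0$.*

(i) *If $a\in A$ and $a-\xi\notin A$, then there are $z\in A$, $t\in[0,1]$, and a unit vector $z^*\in-\widehat N(z;A)$ with $\langle z^*,\xi\rangle>0$ and $\|z-a+t\xi\|\le\varepsilon$.*

(ii) *If $p\in Z^*$, $\|p\|=1$, and $m:=\inf_Ap>-\infty$, then there are $z\in A$ and a unit vector $z^*\in-\widehat N(z;A)$ with $\|z^*-p\|<\varepsilon$ and $\langle p,z\rangle<m+\varepsilon$.*

**Proof.** To prove (i), put $\delta:=\operatorname{dist}(a-\xi;A)>0$. Choose $\mu>\max\{1/\delta,2/\varepsilon\}$ and $\eta\in(0,\varepsilon/2)$ with $2\eta(1+\|\xi\|)<1$. The convex function
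$$\psi(z,s):=\mu\|z-a+s\xi\|-s$$
is at least $-1$ on $A\times(-\infty,1]$ and vanishes at $(a,0)$. The Ekeland principle with slope $\eta$ gives a point $(\tilde z,t)$ of this set with $\psi(\tilde z,t)\le0$. Thus $t\in[0,1]$ and
$$\|\tilde z-a+t\xi\|\le1/\mu<\min\{\delta,\varepsilon/2\},$$
which excludes $t=1$. Therefore $(\tilde z,t)$ is a local minimizer of $\psi+\eta\|\cdot-(\tilde z,t)\|$ over $A\times\mathbb R$.

Every subgradient of $\psi$ has the form $(y^*,\langle y^*,\xi\rangle-1)$, and $\widehat N((z,s);A\times\mathbb R)=\widehat N(z;A)\times\{0\}$. The fuzzy rule thus gives $z\in A\cap(\tilde z+\eta\mathbb B)$, $z^*\in-\widehat N(z;A)$, and $y^*\in Z^*$ with
$$\|z^*-y^*\|\le2\eta,\qquad|\langle y^*,\xi\rangle-1|\le2\eta.$$
Hence $\langle z^*,\xi\rangle\ge1-2\eta(1+\|\xi\|)>0$, and it remains to normalize $z^*$.

To prove (ii), take $0<\eta<\min\{\varepsilon,1\}/4$. Apply the Ekeland principle with slope $\eta$ to $p$ on $A$, starting at a point where $p\le m+\eta$. The fuzzy rule then gives $z\in A$ and $y^*\in-\widehat N(z;A)$ with $\langle p,z\rangle\le m+2\eta$ and $\|y^*-p\|\le2\eta$. The vector $z^*:=y^*/\|y^*\|$ satisfies $\|z^*-p\|\le4\eta<\varepsilon$. △

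**Definition 3.3 (Palais-Smale sequences).** A PALAIS-SMALE SEQUENCE for $F$ at $\bar z\in Z$ is a sequence $(x_k,z_k,x_k^*,z_k^*)$ with $(x_k,z_k)\in\operatorname{epi}F$ such that
$$(x_k^*,-z_k^*)\in\widehat N((x_k,z_k);\operatorname{epi}F),\quad\|z_k^*\|=1,\quad\|z_k-\bar z\|\to0,\quad(1+\|x_k\|)\|x_k^*\|\to0.$$

By Lemma 3.1 the *multipliers* $z_k^*$ lie in $\Theta^+$, so $x_k^*\in\widehat\partial F(x_k,z_k)$. The weight $1+\|x_k\|$ goes back to Cerami [6]. Weighted sequences with convergent values are used in finite-dimensional vector optimization in [10, 11]. Assertion (ii) below adapts the idea, found in the proof of [10, Theorem 4.1], of minimizing the distance to an unattained value.

**Theorem 3.4 (lifting principle for upper images).** *Let $F$ be an epiclosed mapping between Asplund spaces, and let $\bar z\in E$.*

(i) *If $-\bar z^*\in\widehat N(\bar z;E)$ and $\|\bar z^*\|=1$, then there is a Palais-Smale sequence at $\bar z$ with $\|z_k^*-\bar z^*\|\to0$.*

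(ii) *If $\bar z\notin F(X)+\Theta$, then there is a Palais-Smale sequence at $\bar z$.*

**Proof.** Fix $\varepsilon\in(0,1/8)$ and define
$$h(z):=\langle\bar z^*,z-\bar z\rangle+\varepsilon\|z-\bar z\|\ \text{ in case (i)},\qquad h(z):=\|z-\bar z\|\ \text{ in case (ii)}.$$
In both cases $h$ is convex and continuous, $h\le2\|\cdot-\bar z\|$, and $h\ge0$ on $E\cap(\bar z+r\mathbb B)$ for some $r\in(0,\varepsilon)$.

Choose $(u,v)\in\operatorname{epi}F$ with $\|v-\bar z\|\le\varepsilon r/8$, and put $\rho:=1+\|u\|$. Equip $X\times Z$ with the equivalent norm $\|(x,z)\|_\rho:=\rho^{-1}\|x\|+\|z\|$, whose dual norm is $\max\{\rho\|x^*\|,\|z^*\|\}$. This renorming does not change Fréchet normals.

Apply the Ekeland principle with slope $\varepsilon$ to $(x,z)\mapsto h(z)$ on the closed set $\operatorname{epi}F\cap(X\times(\bar z+r\mathbb B))$, starting at $(u,v)$. The resulting point $(\tilde x,\tilde z)$ satisfies
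$$\|(\tilde x,\tilde z)-(u,v)\|_\rho\le h(v)/\varepsilon\le r/4.$$
Hence $\|\tilde z-\bar z\|<r/2$. Thus $(\tilde x,\tilde z)$ is a local minimizer over $\operatorname{epi}F$ of the function $h(z)+\varepsilon\|(x,z)-(\tilde x,\tilde z)\|_\rho$.

Take $\eta\in(0,r/4)$. In case (ii) we have $\tilde z\ne\bar z$, and we require also that $\eta<\|\tilde z-\bar z\|$. The fuzzy rule gives a point $(x,z)\in\operatorname{epi}F$ with $\|(x,z)-(\tilde x,\tilde z)\|_\rho\le\eta$, a normal $(x^*,-z^*)\in\widehat N((x,z);\operatorname{epi}F)$, a point $z'\in\tilde z+\eta\mathbb B$, and $y^*\in\partial h(z')$ such that
$$\rho\|x^*\|\le2\varepsilon,\qquad\|z^*-y^*\|\le2\varepsilon.$$
Since $\|x-u\|\le\rho r/2$, we have $1+\|x\|\le2\rho$. Consequently,
$$\|z-\bar z\|<\varepsilon,\qquad(1+\|x\|)\|x^*\|\le4\varepsilon.$$

In case (i) we have $\|y^*-\bar z^*\|\le\varepsilon$, so $\|z^*-\bar z^*\|\le3\varepsilon$. In case (ii) we have $z'\ne\bar z$, so $\|y^*\|=1$ and $\big|\|z^*\|-1\big|\le2\varepsilon$. Dividing $(x^*,z^*)$ by $\|z^*\|$ and letting $\varepsilon\downarrow0$ along a sequence proves both assertions. △

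## 4 Existence of Quasi Relative Minimizers

We first specify the compactness conditions and the type of solutions that our method produces.

**Definition 4.1 (pointwise Palais-Smale conditions).** The mapping $F$ satisfies $(\mathrm{PS})_{z}$ if $\{x_k\}$ has a convergent subsequence for every Palais-Smale sequence at $z$. Given a unit vector $z^*\in\Theta^+$, it satisfies $(\mathrm{PS})_{z,z^*}$ if this is true for those sequences that also satisfy $\|z_k^*-z^*\|\to0$.

Clearly $(\mathrm{PS})_z$ implies $(\mathrm{PS})_{z,z^*}$. For mappings quasibounded from below, both follow from the refined condition of [2]; see the proof of Corollary 4.5.

**Definition 4.2 (Fréchet supported minimizers).** A pair $(\bar x,\bar z)\in\operatorname{gph}F$ is a FRÉCHET SUPPORTED MINIMIZER to $F$ with multiplier $z^*$ if
$$-z^*\in\widehat N(\bar z;E),\qquad\|z^*\|=1,\qquad z^*\notin\Theta^\perp.$$

**Proposition 4.3 (properties of Fréchet supported minimizers).** *Let $(\bar x,\bar z)$ be a Fréchet supported minimizer with multiplier $z^*$. Then $z^*\in\Theta^+$, and the following hold.*

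(a) *If $\theta\in\Theta$ and $\bar z-\theta\in E$, then $\langle z^*,\theta\rangle=0$.*

(b) *The pair satisfies (1.1) for every nonempty set in (1.2). In particular, it is a quasi relative minimizer if $\operatorname{qri}\Theta\ne\emptyset$.*

(c) *The exact Fermat rule $0\in\widehat\partial F(\bar x,\bar z)$ holds.*

(d) *Every $(x,z)\in\operatorname{gph}F$ with $z\le\bar z$ is a Fréchet supported minimizer with the same multiplier.*

**Proof.** Lemma 3.1 gives $z^*\in\Theta^+$, (a), and (d). Assertion (b) follows from (a) and (2.1). Since $\operatorname{epi}F\subset X\times E$, we have $(0,-z^*)\in\widehat N((\bar x,\bar z);\operatorname{epi}F)$, which gives (c). △

Here is the main result of the paper.

**Theorem 4.4 (existence of quasi relative minimizers without limiting monotonicity).** *Let $F\colon X\rightrightarrows Z$ be an epiclosed mapping between Asplund spaces.*

(i) *Assume $(\mathrm{PS})_{z,z^*}$ for all $z\in Z$ and all unit vectors $z^*\in\Theta^+$. Then $F$ has a Fréchet supported minimizer if and only if*
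$$F(X)-\Theta\not\subset\operatorname{cl}\big(F(X)+\Theta\big). \tag{4.1}$$
*Moreover, if $a\in F(X)$, $a-\Theta\not\subset E$, and $\varepsilon>0$, there is such a minimizer $(\bar x,\bar z)$ with $\bar z\in a-\Theta+\varepsilon\mathbb B$.*

(ii) *Let $p\in\Theta^+\setminus\Theta^\perp$ be a unit vector with $m:=\inf_{F(X)}p>-\infty$. Assume that, for some $\varepsilon>0$, condition $(\mathrm{PS})_{z,z^*}$ holds whenever*
$$\langle p,z\rangle<m+\varepsilon\quad\text{and}\quad\|z^*-p\|<\varepsilon. \tag{4.2}$$
*Then $F$ has a Fréchet supported minimizer whose value and multiplier satisfy (4.2).*

(iii) *Assume $(\mathrm{PS})_z$ for all $z\in Z$. Then $F(X)+\Theta$ is closed. If $\operatorname{qri}\Theta\ne\emptyset$, then $F$ has a quasi relative minimizer if and only if*
$$F(X)-\Theta\not\subset F(X)+\Theta. \tag{4.3}$$

*The minimizers $(\bar x,\bar z)$ in* (i) *and* (ii) *can be chosen so that $\mathcal L(\bar z)$ is compact. They are quasi relative minimizers whenever $\operatorname{qri}\Theta\ne\emptyset$.*

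**Proof.** We first establish the following claim.

*Claim. Let $z\in E$, and let $z^*\in-\widehat N(z;E)$ be a unit vector outside $\Theta^\perp$. If $(\mathrm{PS})_{z,z^*}$ holds, then there is a Fréchet supported minimizer $(\bar x,\bar z)$ with multiplier $z^*$ such that $\bar z\le z$ and $\mathcal L(\bar z)$ is compact.*

By Lemma 3.1 we have $z^*\in\Theta^+$. Theorem 3.4(i) gives a Palais-Smale sequence at $z$ whose multipliers converge to $z^*$ in norm. Along a subsequence, $x_k$ converges to some $\bar x$, and epiclosedness yields $(\bar x,z)\in\operatorname{epi}F$. Choose $\bar z\in F(\bar x)$ with $\bar z\le z$. Lemma 3.1 gives $-z^*\in\widehat N(\bar z;E)$, so $(\bar x,\bar z)$ is a Fréchet supported minimizer.

Next take any sequence $\{u_k\}\subset\mathcal L(\bar z)\subset\mathcal L(z)$. Since $\operatorname{epi}F\subset X\times E$, the quadruples $(u_k,z,0,z^*)$ form a Palais-Smale sequence at $z$. Hence $\{u_k\}$ has a convergent subsequence. The set $\mathcal L(\bar z)$ is closed, so it is compact, and the claim is proved.

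To justify (i), take $a\in F(X)$ and $\xi\in\Theta$ with $a-\xi\notin E$. Lemma 3.2(i), applied to $A=E$, gives $z\in E\cap(a-\Theta+\varepsilon\mathbb B)$ and a unit vector $z^*\in-\widehat N(z;E)$ with $\langle z^*,\xi\rangle>0$. Thus $z^*\notin\Theta^\perp$. The claim provides a minimizer with $\bar z\in z-\Theta\subset a-\Theta+\varepsilon\mathbb B$.

Conversely, let $(\bar x,\bar z)$ be a Fréchet supported minimizer with multiplier $z^*$. Choose $\theta\in\Theta$ with $\langle z^*,\theta\rangle>0$. Then $\bar z-\theta\notin E$ by Proposition 4.3(a), which gives (4.1).

To justify (ii), decrease $\varepsilon$ so that $\varepsilon\le\operatorname{dist}(p;\Theta^\perp)$. Since $p\in\Theta^+$, we have $\inf_Ep=m$. Lemma 3.2(ii) gives $z\in E$ and a unit vector $z^*\in-\widehat N(z;E)$ satisfying (4.2), and then $z^*\notin\Theta^\perp$. Apply the claim and note that $\langle p,\bar z\rangle\le\langle p,z\rangle$.

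To justify (iii), suppose that $z\in E\setminus(F(X)+\Theta)$. Theorem 3.4(ii) gives a Palais-Smale sequence at $z$. By $(\mathrm{PS})_z$ and epiclosedness we get $(\bar x,z)\in\operatorname{epi}F$ for some $\bar x$, a contradiction. Thus $E=F(X)+\Theta$, and (4.3) is sufficient by (i) and Proposition 4.3(b).

If (4.3) fails, take any $\bar z\in F(X)$ and $q\in\operatorname{qri}\Theta$. Then $\bar z-q=v+\theta$ for some $v\in F(X)$ and $\theta\in\Theta$. Hence $\bar z-v=q+\theta\in\operatorname{qri}\Theta$, so $\bar z$ is not the value of a quasi relative minimizer.

The final statements follow from the claim and Proposition 4.3(b). △

Let us now return to the exact setting of [2].

**Corollary 4.5 (existence under the refined subdifferential Palais-Smale condition).** *Let $F$ be a mapping between Asplund spaces that is epiclosed, is quasibounded from below, and satisfies the refined subdifferential Palais-Smale condition. Suppose that $\Theta$ is not a subspace. Then the set $\mathcal M$ of values of Fréchet supported minimizers is nonempty, and*
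$$F(X)+\Theta=\operatorname{cl}(\mathcal M+\Theta). \tag{4.4}$$
*In particular, $F$ has a quasi relative, intrinsic relative, primary relative, or weak minimizer whenever the corresponding set in (1.2) is nonempty.*

**Proof.** Take a Palais-Smale sequence at any point $z$, and choose $v_k\in F(x_k)$ with $v_k\le z_k$. Lemma 3.1, applied to $\operatorname{epi}F$, gives $x_k^*\in\widehat\partial F(x_k,v_k)$. The sequence $\{v_k\}$ is quasibounded from below, so $\{x_k\}$ has a convergent subsequence. Thus $(\mathrm{PS})_z$ holds for all $z$, and $E=F(X)+\Theta$ by Theorem 4.4(iii).

Choose $\xi\in\Theta\setminus(-\Theta)$. Separating $-\xi$ from $\Theta$ gives $p\in\Theta^+$ with $\langle p,\xi\rangle>0$. By quasiboundedness, $p$ is bounded from below on $E$. Hence, for each $a\in F(X)$, we have $a-t\xi\notin E$ when $t$ is large. Theorem 4.4(i) yields $a\in\mathcal M+\Theta+\varepsilon\mathbb B$ for all $\varepsilon>0$. Therefore
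$$F(X)+\Theta\subset\operatorname{cl}(\mathcal M+\Theta)\subset E,$$
which proves (4.4). The last statement follows from Proposition 4.3(b). △

The next example shows that the main theorem applies when the principal assumptions of [2] fail, and that it cannot guarantee Pareto minimizers.

**Example 4.6 (solvable problems without minimal values).** Let $X=\ell^2$, and let $Z$ be $c_0$ or $\ell^2$ with its natural cone. Then $\operatorname{iri}\Theta=\emptyset$, while $\operatorname{qri}\Theta$ consists of the sequences with all terms positive. Put $q:=(2^{-j})_{j\ge1}$ and
$$A:=\{z\in Z\mid z(j)\ge-1\text{ for all }j\},\qquad F(x):=\|x\|^2q+A.$$
The mapping $F$ is epiclosed and $E=F(X)=A$, so (4.1) holds.

For $(x,z)\in\operatorname{epi}F$ and $u\in X$, the curve
$$t\mapsto\big(x+tu,\ z+(\|x+tu\|^2-\|x\|^2)q\big),\qquad t\in\mathbb R,$$
lies in $\operatorname{epi}F$. Hence every Fréchet normal $(x^*,-z^*)$ at $(x,z)$ satisfies $x^*=2\langle z^*,q\rangle x$. If the multipliers of a Palais-Smale sequence converge in norm, their limit is positive at $q$, and so $x_k\to0$. Thus Theorem 4.4(i) applies.

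On the other hand, any $z\in A$ has a coordinate with $|z(j)|<1/2$, and then $z-e_j/2\in A$. Hence $F$ has no Pareto minimizers, all the sets $\operatorname{Min}F(x)$ are empty, and limiting monotonicity fails everywhere.

The refined Palais-Smale condition fails too. Indeed, the smooth function $2^{-k}\|x\|^2-z(k)$ attains its maximum over $\operatorname{epi}F$ at $(e_k,q-e_k)$, so $2^{1-k}e_k\in\widehat\partial F(e_k,q-e_k)$. For $Z=\ell^2$, the mapping is also not quasibounded from below.

For $Z=c_0$, the restriction of $F$ to $\{0\}$ satisfies all the assumptions of Corollary 4.5 and still has no Pareto minimizers.

**Remark 4.7 (optimality of the quasi relative interior).** No vector $d\in\Theta\setminus\operatorname{qri}\Theta$ can be added to $\operatorname{qri}\Theta$ in Theorem 4.4. By (2.1), there is a unit vector $p\in\Theta^+\setminus\Theta^\perp$ with $\langle p,d\rangle=0$. Put $F(0):=\{z\mid\langle p,z\rangle\ge0\}$ and $F(x):=\emptyset$ for $x\ne0$. This mapping satisfies (4.1), (4.3), and all the assumptions of the theorem. Yet $z-d\in F(X)$ for every $z\in F(X)$.

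**Remark 4.8 (relationships with earlier existence theorems).**

- Corollary 4.5 contains Theorem 4.3 and Corollaries 4.4 and 4.5 of [2]. For single-valued epiclosed mappings limiting monotonicity is automatic. In that case the gain lies in the stronger conclusion and the weaker assumptions of Theorem 4.4.
- The Fermat rules for relative minimizers in [2, Section 5] apply to all such minimizers and require normal compactness assumptions. The particular minimizers constructed here satisfy the Fermat rule without them.
- Without quasiboundedness, the conditions of Definition 4.1 do not follow from the refined condition and cannot be replaced by it. For instance, $f(x)=(-x,e^{-x})$ on $\mathbb R$ with $\Theta=\mathbb R^2_+$ satisfies (4.1) and, vacuously, the refined condition. It has no weak minimizers.
- The results of [10] concern locally Lipschitz mappings from $\mathbb R^n$ to $\mathbb R^m$ ordered by the orthant. They use Palais-Smale conditions at a single sublevel, and we do not claim to contain them. The classical theorems of [3, 12] obtain Pareto points from compactness or order completeness in the image space. Example 4.6 is outside their scope, since it has no Pareto points.

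## 5 Pareto Minimizers and the Role of Limiting Monotonicity

By Example 4.6, Pareto minimizers require an additional assumption. In this section we give two alternatives to limiting monotonicity and show their limits. The cone $\Theta$ is now assumed to be *pointed*, i.e., $\Theta\cap(-\Theta)=\{0\}$.

A functional $p\in Z^*$ is *strictly positive* if it is positive on $\Theta\setminus\{0\}$. A *face* of $\Theta$ is a convex cone $G\subset\Theta$, not necessarily closed, such that $0\le\theta\le g\in G$ implies $\theta\in G$. A face is *exposed* if it equals $\Theta\cap\ker z^*$ for some $z^*\in\Theta^+$.

**Definition 5.1 (vanishing chains and singular sequences).** A VANISHING CHAIN is a sequence of nonzero faces $G_1\supset G_2\supset\cdots$ with $\bigcap_k\operatorname{cl}G_k=\{0\}$. A sequence $\{z_k\}\subset Z$ is SINGULAR if there is a vanishing chain with $z_k-z_{k+1}\in G_k\setminus\{0\}$ for all $k$.

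**Theorem 5.2 (Pareto minimizers under monotonicity along singular sequences).** *Let the assumptions of Theorem 4.4(ii) hold with a strictly positive $p$. Suppose that $\{z_k\}$ has a lower bound in $F(X)$ whenever $(x_k,z_k)\in\operatorname{gph}F$, the sequence $\{x_k\}$ converges, and $\{z_k\}$ is singular. Then $F$ has a Pareto minimizer that is Fréchet supported.*

**Proof.** Take a Fréchet supported minimizer $(\bar x,\bar z)$ with $\mathcal L(\bar z)$ compact. For $z\le\bar z$, the section
$$S(z):=(F(X)+\Theta)\cap(z-\Theta)$$
is closed. Indeed, let $(u_j,w_j)\in\operatorname{epi}F$ with $w_j\le z$ and $w_j\to w$. The points $u_j$ lie in $\mathcal L(\bar z)$ and have a convergent subsequence, so $w\in S(z)$ by epiclosedness.

By Proposition 4.3(d), it suffices to find a point of $\operatorname{Min}F(X)$ below $\bar z$. Suppose there is none, and put $z_0:=\bar z$. Given $z_{k-1}\in F(X)$ with $z_{k-1}\le\bar z$, the Ekeland principle provides $y_k\in S(z_{k-1})$ such that
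$$\langle p,y_k-w\rangle\le k^{-1}\|y_k-w\|\quad\text{for all }w\in S(z_{k-1}).$$
Some point of $F(X)$ lies below $y_k$, and that point is not minimal. Hence we can choose $(x_k,z_k)\in\operatorname{gph}F$ with $z_k\le y_k$ and $z_k\ne y_k$. Then $z_{k-1}-z_k\in\Theta\setminus\{0\}$. Furthermore,
$$\big[\theta\in\Theta,\ z_k-\theta\in F(X)+\Theta\big]\Longrightarrow\langle p,\theta\rangle\le k^{-1}\|\theta\|, \tag{5.1}$$
because the premise implies $y_k-\theta\in S(z_{k-1})$. Since $x_k\in\mathcal L(\bar z)$ and (5.1) is preserved under passage to subsequences, we may assume that $\{x_k\}$ converges.

Define
$$G_k:=\{\theta\in\Theta\mid\theta\le t(z_k-z_n)\text{ for some }t>0\text{ and }n>k\}.$$
As $\{z_k\}$ decreases, these sets form a decreasing sequence of faces, and $z_k-z_{k+1}\in G_k\setminus\{0\}$. If $\theta\in G_k$, with $t$ and $n$ as above, then $z_k-\theta/t\in z_n+\Theta$. Thus (5.1) gives $\langle p,\theta\rangle\le k^{-1}\|\theta\|$ on $G_k$, and hence on $\operatorname{cl}G_k$. Strict positivity of $p$ yields $\bigcap_k\operatorname{cl}G_k=\{0\}$, so $\{z_k\}$ is singular.

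By assumption, $\{z_k\}$ has a lower bound $z\in F(X)$. If $\theta\in\Theta$ and $z-\theta\in F(X)$, then (5.1) applies for every $k$, and so $\theta=0$. Hence $z\in\operatorname{Min}F(X)$ and $z\le\bar z$, a contradiction. △

**Corollary 5.3 (cones that need no monotonicity condition).** *Let $X$ and $Z$ be Asplund. Consider the following property of $\Theta$:*

(P) *Every mapping that satisfies the assumptions of Theorem 4.4(ii) with some strictly positive $p$ has a Pareto minimizer.*

*Property* (P) *holds if $\Theta$ has no vanishing chain, and it fails if $\Theta$ has a vanishing chain of exposed faces. In particular, if the closure of every face is exposed, then* (P) *is equivalent to the absence of vanishing chains.*

**Proof.** The first statement follows from Theorem 5.2. For the second, let $G_k=\Theta\cap\ker z_k^*$ be a vanishing chain, where $z_k^*\in\Theta^+\cap\mathbb B^*$. Put
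$$F(0):=\{z\mid\langle z_k^*,z\rangle\ge-k\text{ for all }k\},\qquad F(x):=\emptyset\ \text{ for }x\ne0.$$
This mapping is epiclosed and satisfies every Palais-Smale condition. The functional $\sum_k2^{-k}z_k^*$ is strictly positive and bounded from below on $F(0)$, so its normalization serves as $p$.

Given $z\in F(0)$, take $n\ge\|z\|+1$ and a unit vector $\theta\in G_n$. For $k\le n$ we have $\langle z_k^*,\theta\rangle=0$. For $k>n$ we have $\langle z_k^*,z-\theta\rangle\ge-\|z\|-1\ge-k$. Thus $z-\theta\in F(0)$, and no Pareto minimizer exists.

The last statement follows by taking closures in a vanishing chain. △

**Example 5.4 (Pareto minimizers without limiting monotonicity).** Let $Z=\mathbb R\times\ell^2$, $(Dy)(j):=2^{-j}y(j)$, and $\Theta:=\{(t,y)\mid\|Dy\|\le t\}$. A face that contains a point with $\|Dy\|<t$ equals $\Theta$. Every other nonzero face is a ray, since the norm $\|D\cdot\|$ is strictly convex. Hence there are no vanishing chains, and (P) holds.

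Put $q:=(2^{-j})_{j\ge1}$, and let $F$ have domain $\{0\}$ and value
$$F(0):=\{(t,y)\mid\|Dy-q\|\le t\}.$$
Corollary 5.3 applies with $\langle p,(t,y)\rangle=t$. However, the decreasing sequence $(2^{-k},e_1+\dots+e_k)\in F(0)$ has no lower bound in $F(0)$. Such a bound would satisfy $t=0$ and $Dy=q$, which is impossible for $y\in\ell^2$. Thus limiting monotonicity fails.

We next ask whether the domination property alone is enough. In [2, Proposition 3.2] it is combined with compactness of $\operatorname{Min}F(x)$ or of $\Theta\cap\mathbb B$. Neither compactness assumption is made below. The answer depends on the size of the *critical set*
$$\operatorname{Crit}F:=\{x\in X\mid0\in\widehat\partial F(x,z)\text{ for some }z\in F(x)\}.$$

**Theorem 5.5 (Pareto minimizers for countable critical sets).** *Let $\Theta$ be pointed. Suppose that $F$ satisfies either the assumptions of Theorem 4.4(i) together with (4.1), or those of Theorem 4.4(ii). If $F$ has the domination property and $\operatorname{Crit}F$ is at most countable, then $F$ has a Pareto minimizer.*

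**Proof.** Take a Fréchet supported minimizer $(\bar x,\bar z)$ with $\mathcal L(\bar z)$ compact. By Proposition 4.3(c) and (d), we have $\mathcal L(\bar z)\subset\operatorname{Crit}F$. Thus, for $z\in F(X)$ with $z\le\bar z$, the set $\mathcal L(z)$ is nonempty, compact, and at most countable. It therefore has a last nonempty Cantor-Bendixson derivative $\mathcal L(z)^{(\alpha)}$, which consists of a finite number $n$ of points. Choose $z$ so that $(\alpha,n)$ is lexicographically least.

Pick $x\in\mathcal L(z)^{(\alpha)}$. By the domination property, there is $v\in\operatorname{Min}F(x)$ with $v\le z$. Suppose that $w\in F(X)$, $w\le v$, and $w\ne v$. Minimality of $v$ and pointedness give $x\notin\mathcal L(w)$. Since $\mathcal L(w)\subset\mathcal L(z)$, it follows that
$$\mathcal L(w)^{(\alpha)}\subset\mathcal L(z)^{(\alpha)}\setminus\{x\}.$$
This contradicts the choice of $z$. Hence $(x,v)$ is a Pareto minimizer. △

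Countability cannot be omitted, even for mappings quasibounded from below on compact subsets of the line.

**Example 5.6 (domination does not replace limiting monotonicity).** Let $T$ be the set of nonempty finite binary words, and let $Z=c_0(T)$ with its natural cone. Identify the Cantor set $K\subset X:=\mathbb R$ with the infinite binary words. For $x\in K$, let $x[n]$ be the initial segment of $x$ of length $n$ with its last digit changed.

Choose weights $c_t>0$ with $\sum_tc_t=1$ and a continuous strictly decreasing function $g\colon\mathbb R\to(0,1/4)$. The function $\gamma(z):=\sum_tc_t\,g(z(t))$ is continuous and takes values in $(0,1/4)$. Moreover, $\gamma(w)>\gamma(z)$ whenever $w\le z$ and $w\ne z$.

For $t\in T$, let $B_t$ consist of those $z\in Z$ that satisfy $z(s)\ge-1$ for all initial segments $s$ of $t$, including $t$ itself, and $z(s)\ge-1/2$ for all other $s$. Define
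$$S_t:=\{z\in B_t\mid z(t)\ge\gamma(z)-1\},\qquad F(x):=\bigcup_{n\ge1}S_{x[n]}\ \text{ for }x\in K,$$
and put $F(x):=\emptyset$ for $x\notin K$. Each $S_t$ is closed and satisfies $S_t+\Theta=S_t$. Thus $\operatorname{epi}F=\operatorname{gph}F$. Also $F(X)\subset\mathbb B+\Theta$, and every Palais-Smale condition holds because $K$ is compact.

Call a word $t$ *active* for $z$ if $z(t)<-1/2$. Every $z\in Z$ has finitely many active words. We use two facts.

(a) If all coordinates of $z$ are at least $-1$ and all its active words are initial segments of $x\in K$, then $z\in F(x)$. Indeed, $z\in S_{x[n]}$ as soon as $n$ exceeds the lengths of these words.

(b) If $z\in F(x)$ has an active word $t$ of length $n$ that is not an initial segment of $x$, then $t=x[n]$ and $z\in S_t$. Indeed, $z\in S_{x[l]}$ for some $l$, and $t$ must be an initial segment of $x[l]$. All proper initial segments of $x[l]$ are initial segments of $x$, so $t=x[l]$.

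*The mapping is epiclosed.* Let $(x_k,z_k)\to(x,z)$ with $z_k\in F(x_k)$. By (a), we may assume that $z$ has an active word $t$, of length $n$, that is not an initial segment of $x$. For large $k$, this word is active for $z_k$, and $x_k$ agrees with $x$ in the first $n$ digits. By (b), we get $t=x_k[n]=x[n]$ and $z_k\in S_t$. Hence $z\in S_t\subset F(x)$.

*The mapping has the domination property.* Let $z\in S_t$ with $t=x[n]$. By the intermediate value theorem, there is $\sigma\ge0$ such that $w:=z-\sigma e_t$ satisfies
$$w(t)=\gamma(w)-1\in(-1,-3/4).$$
Then $w\in S_t$, and $t$ is active for $w$. Suppose that $w'\in F(x)$, $w'\le w$, and $w'\ne w$. By (b) we have $w'\in S_t$, and therefore
$$w'(t)\ge\gamma(w')-1>\gamma(w)-1=w(t),$$
a contradiction. Thus $w\in\operatorname{Min}F(x)$ and $w\le z$.

*The mapping has no Pareto minimizers.* Any $z\in F(X)$ lies in some $B_t$. Choose $s\in T$ with $|z(s)|<1/4$, so that $z-e_s/4\in B_t$. By (a), we have $B_t\subset F(x')$ for every $x'\in K$ that begins with $t$. Hence $z\notin\operatorname{Min}F(X)$.

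This mapping satisfies all the assumptions of Corollary 4.5 and has the domination property. It has quasi relative minimizers but no Pareto minimizers.
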